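# Hidden Markov Models with Multiple Observation Processes: Convergence without Perfect Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hidden Markov model with several observation processes, a policy selects the next process as a function of the information state. Zhao proved a convergence theorem for the information state under the hypothesis that every process can reveal some state exactly. We remove this hypothesis. For any informative observation processes and almost every transition matrix, every semialgebraic policy makes the information state converge geometrically in distribution, up to a period. The exceptional matrices have Hausdorff codimension at least one and do not depend on the policy. We also characterise when there is a single limit, and disprove Zhao's conjecture that ergodicity can replace positivity in the original theorem.

## 1 Introduction

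Suppose that a finite Markov chain can be watched through several sensors, only one of which may be used at each step. The posterior distribution of the current state is called the *information state*, and a *policy* chooses the next sensor from it. The information state is then a Markov chain on a simplex, whose transitions are discontinuous wherever the policy changes its choice.

Zhao [16, Theorem 2.24] proved that this chain converges in distribution under three hypotheses: the transition matrix is positive, the chain restricted to a certain countable set is irreducible and aperiodic, and the model is *anchored*. Anchoring means that each sensor has an output which identifies the state with certainty. We ask only that the output distribution of each sensor depend on the state.

We prove the following for any number of states and any such sensors.

- Outside a set of transition matrices of Hausdorff codimension at least one, **every** semialgebraic policy gives geometric convergence of the information state and its expected entropy, up to a period (Proposition 2.11 and Theorem 2.18).
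- For these matrices and policies, a weak form of irreducibility and aperiodicity is necessary and sufficient for convergence to a single limit (Theorem 2.18).
- Without anchors, one cannot dispense with the period, the restriction on policies, or the exceptional set (Examples 2.20–2.22).
- With anchors, positivity cannot be weakened to ergodicity. This disproves Conjecture 2.25 of [16] (Example 2.23).

### 1.1 Motivation

Anchoring fails as soon as one sensor has an observation matrix with positive entries, so it excludes even a binary symmetric channel. It is also what drives the proof in [16]: a perfect observation erases the past, and discontinuities of the policy cease to matter. With noisy sensors the past is only forgotten gradually, and two nearby information states may lead to different sensors for ever after.

The order of quantifiers in our result matters. A policy is designed after the model is known, for instance by solving a dynamic programme, so there is no reason for its boundaries to be in general position. We therefore need one set of good models which serves all policies at once.

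### 1.2 Past Work

For a single sensor the question goes back to Blackwell [4]. Kaijser [7] gave a sufficient condition for convergence and a counterexample, and Chigansky and van Handel [6] characterised unique ergodicity. In that setting the information chain is Feller. Continuity is likewise central to the theory of iterated function systems with place-dependent probabilities [2]. Nogueira, Pires and Rosales [11] allow discontinuities for deterministic piecewise contractions of an interval, and obtain asymptotic periodicity for almost every position of the discontinuities.

For the two-site search model underlying the special case of [16], Li [9] recently proved Ross's conjecture that threshold policies are optimal for the search cost. That result concerns optimality rather than convergence. We know of no earlier convergence theorem that covers all semialgebraic policies with noisy sensors.

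Our main new tool is a counting bound: only $O(k)$ observation sequences of length $k$ can bring a given information state very close to a given hypersurface (Proposition 2.12). Estimates for the escape of random matrix products from subvarieties are known for independent steps [1, 3], whereas our steps depend on the past through the policy.

Several techniques are borrowed. Proving a weak Diophantine property for almost all matrices by bounding sublevel sets of polynomials is the method of Kaloshin and Rodnianski [8]; see also Solomyak and Takahashi [14]. Our test matrix, with widely separated singular values, is in the spirit of ping-pong arguments. The passage from a contraction estimate to a spectral gap through Nussbaum's formula follows Hennion [10].

## 2 Analytic Results

### 2.1 Definitions

The state space is $S=\{1,\dots,n\}$ with $n\ge2$, and $T$ is the transition matrix. Each sensor $i$ in a finite set $O$ has a stochastic observation matrix $M^{(i)}$, with rows indexed by $S$ and finitely many columns. These observation matrices are fixed throughout.

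Let $\Delta$ be the simplex of probability row vectors, with the $\ell^1$ norm $|\cdot|$. For a matrix, $\|\cdot\|$ is the largest absolute row sum. A *form* is a homogeneous polynomial, and $\|f\|$ is the largest modulus of its coefficients. Positive constants $C$ and $c$ may change from line to line. They never depend on a word, a time, an initial distribution, or a form of the degree under consideration.

**Definition 2.1.** A **letter** is a pair $a=(i,y)$ such that column $y$ of $M^{(i)}$ is nonzero. Its sensor is $i$. Let $D_a$ be the diagonal matrix with that column as its diagonal, and let $J_a\subseteq S$ be the support of the column. The **rank** of $a$ is $|J_a|$. For a word $w=w_1\cdots w_t$, put
$$T_w=TD_{w_1}\cdots TD_{w_t}.$$
When $T$ is positive and stochastic, put
$$\alpha_w(z)=zT_w\mathbf 1,\qquad r_w(z)=\frac{zT_w}{\alpha_w(z)},\qquad \bar\alpha_w=\max_{z\in\Delta}\alpha_w(z).$$
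For a form $f$, we write $f\circ T_w$ for the form $z\mapsto f(zT_w)$.

**Definition 2.2.** A **policy** is a Borel map $g:\Delta\to O$. From the point $z$, the **information chain** $Z_t$ emits each letter $a$ with sensor $g(z)$ with probability $\alpha_a(z)$, and moves to $r_a(z)$. This is Bayes' rule. We write $\mu_t$ for the law of $Z_t$, $F$ for the map $\mu_t\mapsto\mu_{t+1}$, and $H$ for entropy.

Let $C_w$ be the set of $z$ from which $w$ can be emitted, and call $w$ **admissible** if $C_w\neq\emptyset$. Every factor of an admissible word is admissible. The transition operator $P$ satisfies
$$P^th=\sum_{|w|=t}\mathbb 1_{C_w}\,\alpha_w\cdot(h\circ r_w).\tag{1}$$

**Definition 2.3.** Two letters are **equivalent** if their matrices $D_a$ are proportional. Let $\Sigma$ contain one letter from each class. A sensor is **informative** if the rows of its observation matrix are not all equal, or equivalently if it has two inequivalent letters.

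We assume that all sensors are informative. This holds in every anchored model.

**Definition 2.4.** A policy is **semialgebraic** if $g(z)$ is determined by the signs, in $\{-,0,+\}$, of finitely many real polynomials $f_1(z),\dots,f_L(z)$. Since the coordinates of $z$ sum to 1, we may take these to be forms of a common degree $q\ge1$.

**Definition 2.5.** The information chain is **weakly irreducible and aperiodic** if there is a nonempty set $R\subseteq\Delta$, closed under its transitions, with the following property. For every $z\in\Delta$ and every open set $U$ meeting $R$, we have $\mathbb P_z(Z_t\in U)>0$ for all sufficiently large $t$.

The hypotheses of [16, Theorem 2.24] imply this, with $R$ the union of the orbits of the Dirac masses. Indeed, under those hypotheses $R$ can be entered from anywhere in one step.

The next lemma collects standard consequences of positivity.

**Lemma 2.6.** *Let $T$ be positive and stochastic, with least entry $\kappa$, and let $\lambda=1-\kappa$. For all $z\in\Delta$:*

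*(a) $\kappa\bar\alpha_w\le\alpha_w(z)\le\bar\alpha_w$;*

*(b) $r_w$ has Lipschitz constant at most $C\lambda^{|w|}$;*

*(c) for every letter $a$, both $\alpha_a(z)$ and the coordinates of $r_a(z)$ in $J_a$ are at least $c$.*

*Proof.* Parts (a) and (c) hold because every entry of $zT$ lies in $[\kappa,1]$.

For (b), let $t=|w|$ and $b_j=D_{w_j}T_{w_{j+1}\cdots w_t}\mathbf 1$. The stochastic matrices
$$Q_j(x,x')=\frac{T_{xx'}b_j(x')}{(Tb_j)(x)}\ge\kappa\,\frac{b_j(x')}{|b_j|}$$
satisfy $r_w(\delta_x)=\delta_xQ_1\cdots Q_t$. Hence the points $r_w(\delta_x)$ are within $2\lambda^t$ of one another. The point $r_w(z)$ is their convex combination with weights $z_x\alpha_w(\delta_x)/\alpha_w(z)$, and these weights are uniformly Lipschitz by (a). ∎

### 2.2 Regular Transition Matrices

This section constructs the set of good transition matrices. No policy appears in it, and $T$ is an arbitrary real matrix unless stated otherwise. Given a degree $q\ge1$, put
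$$N=\binom{n+q-1}{q},\qquad s=n^2+N^2+1.$$

**Definition 2.7.** A **comb** of length $\ell$ consists of two words $\omega,\omega'$ and $s$ further words $w^1,\dots,w^s$, called its teeth. All are over $\Sigma$, with positions numbered $0,\dots,\ell$. Each $w^j$ first differs from $\omega$ at a position $p_j$ and last differs from $\omega'$ at a position $\ell-m_j$. We require that:

1. the $p_j$ are distinct, the $m_j$ are distinct, and $0<p_j<\ell-m_j<\ell$;
2. $\omega_t$ has rank at least that of $\omega_0$ for $t\le\max_j p_j$;
3. $\omega'_t$ has rank at least that of $\omega'_\ell$ for $t\ge\ell-\max_j m_j$.

Put $J=J_{\omega_0}$ and $J'=J_{\omega'_\ell}$. Let $G_j$ be the $J\times J'$ submatrix of $TD_{w^j_1}T\cdots D_{w^j_{\ell-1}}T$. Define
$$\varphi(T)=\Phi(G_1,\dots,G_s)=\min_{z,f}\ \max_j|f(zG_j)|,$$
where $z\in\mathbb C^J$ has $|z|=1$, and $f$ is a complex form of degree $q$ on $\mathbb C^{J'}$ with $\|f\|=1$.

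Thus $\varphi$ measures how far the teeth are from sending one point into one hypersurface. We first show that every large set of words contains a comb.

**Lemma 2.8.** *If $W\subseteq\Sigma^k$ and $|W|>Ck$, then there are $s+2$ words of $W$ whose restrictions to some interval of positions form a comb. The $s$ words giving the teeth agree outside this interval.*

*Proof.* Consider any $|\Sigma|^{n(h+1)}$ distinct words of equal length. Descend their prefix tree, always taking the most populous branch, to reach a word $\omega$. Each branching divides the population by at most $|\Sigma|$. So at least $n(h+1)$ positions $p$ occur as the first disagreement between $\omega$ and another word.

The quantity $\min_{t\le p}|J_{\omega_t}|$ has the same value at $h+1$ of these positions. Choose $t_0$, no later than the first of them, at which this minimum is attained, and discard the first. We obtain $h$ words which leave $\omega$ at distinct positions after $t_0$. From $t_0$ to the last of these positions, all letters of $\omega$ have rank at least $|J_{\omega_{t_0}}|$.

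Apply this with $h=|\Sigma|^{n(s+1)}$. Then apply it, reading from the right and with $h=s$, to the words just obtained. This gives $\omega'$, a position $t_1$, and $s$ teeth. The number $N_0$ of words needed at the outset does not depend on $k$. On the interval $[t_0,t_1]$, all conditions for a comb hold except possibly $p_j<\ell-m_j$.

Call a word a *splice* of an ordered pair of words if, for some position $p$, it agrees with the first before $p$ and with the second after $p$. If $p_j\ge\ell-m_j$, then the $j$th tooth is a splice of $(\omega,\omega')$. Each pair has at most $k|\Sigma|$ splices. Draw $N_0$ words independently and uniformly from $W$. If $|W|>N_0^3k|\Sigma|$, then with positive probability no draw is a splice of two other draws. In particular the draws are distinct, and we may start from them. ∎

Next we construct one matrix at which $\varphi$ is not too small. It need not be nonnegative.

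**Lemma 2.9.** *(a) For all large $k$ there is a real matrix $T^{(k)}$, with $\|T^{(k)}\|\le1$, such that $\varphi(T^{(k)})\ge e^{-Ck^3}$ for every comb of length at most $k$.*

*(b) For every letter $a$ and nonempty word $w$, there is a real $T$ for which the rank of $D_aT_w$ is the least rank of a letter of $aw$.*

*Proof.* **Step 1: the matrix.** For rows $y_i$ and columns $x_i$, write
$$\langle y_1\wedge\dots\wedge y_l,\ x_1\wedge\dots\wedge x_l\rangle=\det(y_ix_j).$$
Matrices act on wedge products factor by factor. We choose real columns $u_1,\dots,u_n$ and rows $v_1,\dots,v_n$, and write $u_{[l]}=u_1\wedge\dots\wedge u_l$ and $v_{[l]}=v_1\wedge\dots\wedge v_l$, with $u_{[0]}=v_{[0]}=1$. We require that, for all distinct $a,b\in\Sigma$ and $1\le l\le|J_a|$, the four numbers
$$\begin{gathered}\langle v_{[l]},u_{[l]}\rangle,\qquad\langle v_{[l]},D_au_{[l]}\rangle,\\ \langle v_{[l]},(D_au_{[l-1]})\wedge D_bu_1\rangle,\qquad\langle (v_{[l-1]}D_a)\wedge v_1D_b,u_{[l]}\rangle\end{gathered}\tag{2}$$
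be nonzero.

This is possible because each is a nonzero polynomial in the chosen vectors. That is clear for the first two, and for the third when $l=1$. For the third with $l\ge2$, take $u_1=\mathbf 1$. Then $D_au_1$ and $D_bu_1$ are independent, since $a$ and $b$ are inequivalent. As $D_a$ has rank at least $l$, they can be completed to $l$ independent vectors by suitable $D_au_2,\dots,D_au_{l-1}$. The fourth is the transpose of the third. Scale the vectors so that $\sum_l\|u_lv_l\|\le1$.

Let $e_1=0$ and $e_l=(q+1)^{l-2}$ for $l\ge2$, and put $E_l=e_1+\dots+e_l$, with $E_0=0$. The integers $e\cdot\beta$ are distinct for distinct multi-indices $\beta$ of total degree $q$. Set
$$T=\sum_l\varepsilon^{e_l}u_lv_l.$$

For a polynomial $X$ in $\varepsilon$ and a fixed tensor $Y$, write $X\approx\varepsilon^mY$ if $X=\varepsilon^m(\gamma Y+\varepsilon X')$. Here $\gamma$ is a scalar with $C^{-k}\le|\gamma|\le C^k$, and $X'$ is a polynomial whose coefficients have total norm at most $C^k$.

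The exterior power $\Lambda^lT$ is $\varepsilon^{E_l}$ times a polynomial whose constant term is the rank one matrix $u_{[l]}v_{[l]}$. Suppose that $K=TD_{a_1}T\cdots D_{a_{p-1}}T$ contains $p$ factors $T$, where $1\le p\le k$, and that its letters have rank at least $l$. Then (2) gives
$$\Lambda^lK\approx\varepsilon^{pE_l}u_{[l]}v_{[l]}.\tag{3}$$
Applying (2) to the first and last letters of $aw$ as well, we see that $\Lambda^l(D_aT_w)\ne0$ for small $\varepsilon>0$ whenever all letters of $aw$ have rank at least $l$. This proves (b).

For (a), we evaluate at $\varepsilon=e^{-k^2}$, which defines $T^{(k)}$. The point of this choice is that $\varepsilon^{1/2}C^k\to0$ for every constant $C$.

**Step 2: adapted bases.** Fix a comb and let $p_*=1+\max_jp_j$. For $1\le p\le p_*$, put $K_p=TD_{\omega_1}T\cdots D_{\omega_{p-1}}T$. For $1\le l\le|J|$, define a row vector $\xi_l$ by its action on columns $x$:
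$$\xi_lx=\varepsilon^{-p_*E_{l-1}}\big\langle v_{[l]}D_{\omega_0},\ (K_{p_*}u_{[l-1]})\wedge x\big\rangle.$$
It is a combination of $v_1D_{\omega_0},\dots,v_lD_{\omega_0}$, so it is supported in $J$. By (2) and (3),
$$\xi_lu_{l'}\approx\langle v_{[l]}D_{\omega_0},u_{[l-1]}\wedge u_{l'}\rangle.$$
The right side vanishes for $l'<l$ and is nonzero for $l'=l$. Hence the $\xi_l$ form a basis of $\mathbb C^J$, and the change of basis and its inverse have norm at most $C^k$.

For $p<p_*$, write $K_{p_*}=K_pD_{\omega_p}K_p^+$, where $K_p^+$ has $p_*-p$ factors $T$. Moving $K_p$ across the pairing gives
$$\begin{aligned}\xi_lK_px&=\varepsilon^{-p_*E_{l-1}}\big\langle v_{[l]}D_{\omega_0}K_p,\ (D_{\omega_p}K_p^+u_{[l-1]})\wedge x\big\rangle\\&\approx\varepsilon^{pe_l}\big\langle v_{[l]},\ (D_{\omega_p}u_{[l-1]})\wedge x\big\rangle,\end{aligned}\tag{4}$$
since $pE_l+(p_*-p)E_{l-1}-p_*E_{l-1}=pe_l$.

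Apply the transposed construction to $\omega'$. It gives a basis of columns $\zeta_{l'}$ of $\mathbb C^{J'}$, with the same bounds. With $K'_m=TD_{\omega'_{\ell-m+1}}T\cdots D_{\omega'_{\ell-1}}T$ and $1\le m\le\max_jm_j$, these satisfy
$$yK'_m\zeta_{l'}\approx\varepsilon^{me_{l'}}\big\langle(v_{[l'-1]}D_{\omega'_{\ell-m}})\wedge y,\ u_{[l']}\big\rangle\tag{5}$$
for rows $y$.

The matrix $G_j$ is the $J\times J'$ submatrix of $K_{p_j}D_aKD_bK'_{m_j}$, for letters $a\ne\omega_{p_j}$ and $b\ne\omega'_{\ell-m_j}$. The middle product $K$ contains at least one factor $T$, so $K\approx u_1v_1$. Use (4) with $x=D_au_1$ and (5) with $y=v_1D_b$. By the last two conditions in (2),
$$C^{-k}\le\frac{|\xi_lG_j\zeta_{l'}|}{\varepsilon^{p_je_l+m_je_{l'}}}\le C^k.\tag{6}$$

**Step 3: a dominant term.** Take $z$ and $f$ as in Definition 2.7, and expand
$$z=\sum_lc_l\xi_l,\qquad f(y)=\sum_\beta f_\beta\prod_{l'}(y\zeta_{l'})^{\beta_{l'}}.$$
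Both $\max_l|c_l|$ and $\max_\beta|f_\beta|$ are at least $C^{-k}$.

Call an integer $p$ *tied* if two of the nonzero numbers $|c_l|\varepsilon^{pe_l}$ have ratio strictly between $\varepsilon^{1/2}$ and $\varepsilon^{-1/2}$. Each pair is responsible for at most one tied integer, so there are at most $n^2$. Likewise, at most $N^2$ integers $m$ are tied for the numbers $|f_\beta|\varepsilon^{m\,e\cdot\beta}$. By the choice of $s$, there is a $j$ for which neither $p_j$ nor $m_j$ is tied.

Put $A=\max_l|c_l|\varepsilon^{p_je_l}$. By (6), one term dominates in each sum $zG_j\zeta_{l'}$, so the modulus of this sum is within a factor $C^k$ of $A\varepsilon^{m_je_{l'}}$. One monomial then dominates in $f(zG_j)$. Therefore
$$|f(zG_j)|\ge C^{-k}A^q\max_\beta|f_\beta|\varepsilon^{m_je\cdot\beta}\ge C^{-k}\varepsilon^{2qke_n}\ge e^{-Ck^3}.\qquad∎$$

**Definition 2.10.** A real matrix $T$ is **regular** if the following hold.

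1. For each $q$ there is a $C$ such that, for all large $k$, every comb of length at most $k$ has $\varphi(T)\ge e^{-Ck^4}$.
2. For every letter $a$ and nonempty word $w$, the rank of $D_aT_w$ is the least rank of a letter of $aw$.

**Proposition 2.11.** *In the $n(n-1)$-dimensional set of stochastic matrices, those which are not both positive and regular form a set of Hausdorff dimension at most $n(n-1)-1$.*

*Proof.* We first work in the unit ball $B$ of all real $n\times n$ matrices. By Lemma 2.9(b), condition 2 fails only on a countable union of algebraic hypersurfaces. For condition 1, we may fix $q$.

The function $\Phi$ is continuous and semialgebraic. Its zero set is the projection of an algebraic set along two complex projective spaces, so it is algebraic by the main theorem of elimination theory. Among real tuples it is therefore the zero set of a real polynomial $Q$, depending only on $q$, $|J|$ and $|J'|$.

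The Łojasiewicz inequality [5, Corollary 2.6.7] says that, on a compact semialgebraic set, two continuous semialgebraic functions with the same zeros each bound a constant multiple of a power of the other. So, for some $\chi\ge1$, on tuples with entries in $[-1,1]$ we have
$$\Phi^\chi\le C|Q|,\qquad |Q|^\chi\le C\Phi.\tag{7}$$

For a comb of length at most $k$, let $\widetilde Q(T)=Q(G_1,\dots,G_s)$. This polynomial has degree at most $Ck$. By (7) and Lemma 2.9(a), $\max_B|\widetilde Q|\ge e^{-Ck^3}$.

Let $\delta_k=e^{-k^2}$. Chebyshev's inequality says that a real polynomial of degree $D$ bounded by 1 on $[-1,1]$ is bounded by $|2x|^D$ for $|x|\ge1$. Apply it on lines through a point $T\in B$. It shows that the maximum of $|\widetilde Q|$ within distance $\delta_k$ of $T$ is at least
$$(\delta_k/C)^{Ck}e^{-Ck^3}>e^{-k^4}$$
for large $k$. Hence every $T\in B$ with $|\widetilde Q(T)|\le e^{-k^4}$ lies within $\delta_k$ of the hypersurface $\widetilde Q^2=e^{-2k^4}$.

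By Wongkew [15], the $\delta$-neighbourhood of a real hypersurface of degree $D\le1/\delta$ has volume at most $CD\delta$ inside a fixed ball. There are at most $C^k$ combs of length at most $k$. So the set $B_k$ of $T\in B$ with $|\widetilde Q(T)|\le e^{-k^4}$ for some such comb is covered by $C^k\delta_k^{1-n^2}$ balls of radius $\delta_k$. Since $\sum_kC^k\delta_k^\eta<\infty$ for every $\eta>0$, the set $\limsup_kB_k$ has dimension at most $n^2-1$. Outside it, condition 1 follows from (7).

Regularity is preserved by $T\mapsto\gamma\Theta T\Theta^{-1}$, for $\gamma>0$ and $\Theta$ positive diagonal. Indeed, $\Theta$ commutes with every $D_a$, so ranks are unchanged and $\varphi$ changes by a factor at most $C^k$. In particular, the irregular matrices in all of $\mathbb R^{n\times n}$ have dimension at most $n^2-1$.

By Perron–Frobenius, $(\gamma,\Theta,T)\mapsto\gamma\Theta T\Theta^{-1}$ is a diffeomorphism onto the positive matrices when $\Theta_{11}=1$ and $T$ ranges over the positive stochastic matrices. Taking a product with $(0,\infty)^n$ raises Hausdorff dimension by at least $n$. So the irregular positive stochastic matrices have dimension at most $n^2-n-1$. The stochastic matrices with a zero entry satisfy the same bound. ∎

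**Proposition 2.12.** *Let $T$ be positive, stochastic and regular, and fix $q$. For all large $k$, every $z\in\Delta$ and every real form $f$ of degree $q$, at most $Ck$ words $w\in\Sigma^k$ satisfy*
$$|f(zT_w)|<e^{-k^5}\|f\circ T_w\|.\tag{8}$$

*Proof.* Otherwise Lemma 2.8 gives a comb among these words. The $s$ words giving its teeth have matrices
$$T_\sigma\,\widehat G_j\,D_bT_{\sigma'}.$$
Here $\sigma$ is their common prefix, ending at the first position of the comb, and $b\sigma'$ is their common suffix, starting at its last position. The $J\times J'$ submatrix of $\widehat G_j$ is $G_j$.

The vector $z'=zT_\sigma$ is supported in $J$, and $|z'|\ge c^k$ by Lemma 2.6(c). The form $f'(y)=f(yD_bT_{\sigma'})$ depends only on the coordinates in $J'$. Since $\|T_\sigma\widehat G_j\|\le1$, inequality (8) gives
$$|f'(z'G_j)|<Ce^{-k^5}\|f'\|\qquad\text{for every }j.$$
Thus $f'\ne0$ and $\varphi(T)\le C^ke^{-k^5}$. For large $k$ this contradicts regularity. ∎

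### 2.3 Convergence

In this section $T$ is positive, stochastic and regular. The policy $g$ is semialgebraic, defined by forms $f_1,\dots,f_L$ of degree $q$. Fix any point $z_*\in\Delta$.

**Definition 2.13.** A real form $f$ **touches** a word $w$ if $f\circ T_w$ is not the zero polynomial but has a zero in $\Delta$. Put
$$N_t=\sum_{\substack{|w|=t\\ w\text{ admissible}}}\alpha_w(z_*),\qquad\tau_t=\sup_f\sum_{\substack{|w|=t,\ w\text{ admissible}\\ f\text{ touches }w}}\bar\alpha_w,$$
where the supremum is over real forms of degree $q$.

If $f$ does not touch $w$, then its sign is constant on $r_w(\Delta)$. In particular, if no $f_l$ touches $w$, then $g$ is constant on $r_w(\Delta)$. Different admissible words may need different starting points, so $N_t$ could in principle grow exponentially. We show that it does not.

**Proposition 2.14.** *The sequence $N_t$ is bounded, and $\tau_t\le C\exp(-ct^{1/6})$.*

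*Proof.* Every sensor has two inequivalent letters. By Lemma 2.6(c), there is a $\theta<1$ such that, from any point, the letters of one sensor in one equivalence class have total probability at most $\theta$.

Fix $\sigma\in\Sigma^k$, and consider the admissible words $v$ equivalent to $\sigma$ letter by letter. Equivalent letters have the same map $r_a$. So if $z\in C_v$, the sensor sequence of $v$ is determined by the signs at $z$ of the $Lk$ forms $f_l\circ T_{\sigma_1\cdots\sigma_j}$, for $0\le j<k$.

Any $m$ polynomials of bounded degree in $n$ variables have $O(m^n)$ sign patterns [13]. Hence at most $Ck^n$ sensor sequences occur. For each of them, the sum of $\alpha_v(z_*)$ is at most $\theta^k$. By Lemma 2.6(a),
$$\sum_{v\text{ admissible, equivalent to }\sigma}\bar\alpha_v\le Ck^n\theta^k.\tag{9}$$

Now let $t$ be large and $k=\lfloor t^{1/6}\rfloor$. Suppose $f$ touches an admissible word $uv$ with $|u|=t-k$ and $|v|=k$. Then $f\circ T_v$ is nonzero and vanishes somewhere on $r_u(\Delta)$. With $z=r_u(z_*)$, Lemma 2.6(b) gives
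$$|f(zT_v)|\le C\lambda^{t-k}\|f\circ T_v\|<e^{-k^5}\|f\circ T_v\|.$$
The inequality (8) is unaffected by rescaling $T_v$. So by Proposition 2.12, for each $u$ at most $Ck$ equivalence classes of $v$ are possible. Using (9) and $\bar\alpha_{uv}\le\bar\alpha_u\bar\alpha_v$, we obtain
$$\tau_t\le Ck^{n+1}\theta^kN_{t-k}.\tag{10}$$

If no $f_l$ touches an admissible word $w$, all its admissible one-letter extensions use the same sensor. Their total contribution to $N_{t+1}$ is then at most $\alpha_w(z_*)$. For any other $w$, it is at most $|O|\alpha_w(z_*)$. Thus
$$N_{t+1}\le N_t+|O|L\tau_t.$$
By (10), for large $t$ the running maximum of $N_t$ grows at step $t$ by a factor at most $1+C\exp(-ct^{1/6})$. The product of these factors converges. So $N_t$ is bounded, and (10) gives the estimate for $\tau_t$. ∎

A spectral argument turns this slow decay into a geometric rate.

**Definition 2.15.** For $h:\Delta\to\mathbb C$, let $\|h\|_{\rm Lip}$ be the sum of its supremum norm and its Lipschitz constant. A **piece** is a function $\mathbb 1_Bh$, where $h$ is Lipschitz and membership of $B$ is determined by the signs of $m\ge0$ real forms of degree $q$. Its **cost** is $(1+m)\|h\|_{\rm Lip}$.

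Let $\mathcal B$ consist of the countable sums of pieces with finite total cost. The norm of such a function is the infimum of the total cost over its representations.

This norm dominates the supremum norm, and absolutely convergent series converge in it. So $\mathcal B$ is a Banach space containing the Lipschitz functions. Finite sums of pieces form an algebra, and hence so does the uniform closure of $\mathcal B$.

**Proposition 2.16.** *The operator $P$ is bounded on $\mathcal B$. There are an integer $d\ge1$, a number $\beta<1$ and a finite rank projection $\Pi$ such that $\|P^{dt}-\Pi\|_{\mathcal B\to\mathcal B}\le C\beta^t$.*

*Proof.* Let $t\ge1$, and take a piece $\mathbb 1_Bh$ defined by $m$ forms. By (1),
$$P^t(\mathbb 1_Bh)=\sum_{\substack{|w|=t\\w\text{ admissible}}}\mathbb 1_{C_w\cap r_w^{-1}B}\ \alpha_w\cdot(h\circ r_w).$$
Let $m_w$ be the number of the $m$ forms which touch $w$. The set $C_w$ is determined by $Lt$ forms of degree $q$. So $C_w\cap r_w^{-1}B$ is determined by $Lt+m_w$ such forms. Also
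$$\|\alpha_w\cdot(h\circ r_w)\|_{\rm Lip}\le C\bar\alpha_w\|h\|_{\rm Lip}.$$
Since $\sum_wm_w\bar\alpha_w\le m\tau_t$, the terms with $m_w\ge1$ have total cost at most $Ctm\tau_t\|h\|_{\rm Lip}$.

If $m_w=0$, then $C_w\cap r_w^{-1}B$ is either $C_w$ or empty. In the first case, subtract $h(r_w(z_*))\mathbb 1_{C_w}\alpha_w$ from the term. By Lemma 2.6(b), the remainder costs at most $Ct\lambda^t\bar\alpha_w\|h\|_{\rm Lip}$. The subtracted terms lie in the finite dimensional space
$$\mathcal E_t=\operatorname{span}\{\mathbb 1_{C_w}\alpha_w:|w|=t\},$$
and have total cost at most $CtN_t\|h\|_{\rm Lip}$.

Sum over pieces and use the boundedness of $N_t$. We find that $P^t$ is bounded on $\mathcal B$, and that
$$\operatorname{dist}(P^t\psi,\mathcal E_t)\le Ct(\tau_t+\lambda^t)\|\psi\|_{\mathcal B}.$$
By Proposition 2.14, the coefficient tends to zero. So for some $t$, the image of the unit ball under $P^t$ is covered by finitely many balls of radius $1/2$.

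By Nussbaum's formula [12], this implies that the essential spectral radius of $P$ is less than 1. That is, outside a disc of radius less than 1, the spectrum consists of finitely many eigenvalues of finite algebraic multiplicity. Since $P$ does not increase the supremum norm, these have modulus at most 1, and those of modulus 1 have no nontrivial Jordan blocks. Hence
$$P^t=\sum_{|\zeta|=1}\zeta^t\Pi_\zeta+O(\beta^t)\tag{11}$$
for some $\beta<1$, where the sum is finite and the $\Pi_\zeta$ are finite rank spectral projections.

It remains to show that each $\zeta$ in (11) is a root of unity. Let $P\psi=\zeta\psi$ with $\sup|\psi|=1$. Then
$$\mathbb E_z|\psi(Z_t)-\zeta^t\psi(z)|^2\le1-|\psi(z)|^2.$$
So for every integer $j\ge1$,
$$|\zeta^{-jt}P^t(\psi^j)(z)-\psi(z)^j|\le j\sqrt{1-|\psi(z)|^2}.$$
Choosing $|\psi(z)|$ close to 1, we see that the Cesàro averages of $\zeta^{-jt}P^t(\psi^j)$ do not tend to zero.

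If $\zeta^j$ were not an eigenvalue, (11) would make such averages tend uniformly to zero for every function in $\mathcal B$. The same would hold on the uniform closure of $\mathcal B$, which contains $\psi^j$. Thus every power of $\zeta$ occurs in (11), and $\zeta$ has finite order. Let $d$ be a common multiple of these orders and $\Pi=\sum_\zeta\Pi_\zeta$. ∎

Since $F$ is not weakly continuous, invariance of the limits needs a separate argument.

**Lemma 2.17.** *If $t_j\to\infty$ and $\mu_{t_j}\to\nu$ weakly, then $\mu_{t_j+1}\to F(\nu)$ weakly.*

*Proof.* Let $\Delta_k$ be the union of the sets $r_v(\Delta)$ over the words $v$ of length $k$ touched by no $f_l$. This is a finite union of compact sets, on each of which $g$ is constant. So for continuous $h$ with $|h|\le1$, the restriction of $Ph$ to $\Delta_k$ is continuous. Extend this restriction to a continuous function $\psi$ on $\Delta$ with $|\psi|\le1$.

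Considering the last $k$ letters emitted shows that $\mu_t(\Delta_k)\ge1-L\tau_k$ for $t\ge k$. Since $\Delta_k$ is closed, the same bound holds for $\nu$. Comparing $Ph$ with $\psi$ gives
$$\limsup_j\Big|\int Ph\,d\mu_{t_j}-\int Ph\,d\nu\Big|\le4L\tau_k.$$
Now let $k\to\infty$. ∎

Let $\mathcal W(\mu,\nu)$ be the Wasserstein distance, that is, the supremum of $\int h\,d(\mu-\nu)$ over real 1-Lipschitz $h$.

**Theorem 2.18.** *Fix informative observation matrices. Let the transition matrix be positive and regular, as holds outside a set of Hausdorff codimension at least one. Then for every semialgebraic policy there are $d\ge1$, $C<\infty$ and $\beta<1$ such that the following hold.*

*(a) For every initial law $\mu_0$ there are probability measures $\nu_j$, indexed modulo $d$, such that $F(\nu_j)=\nu_{j+1}$ and, for all $t$,*
$$\mathcal W(\mu_t,\nu_t)\le C\beta^t,\qquad\Big|\mathbb E\,H(Z_t)-\int H\,d\nu_t\Big|\le C\beta^t.$$

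*(b) The information chain has an invariant probability measure, and only finitely many ergodic ones.*

*(c) The laws $\mu_t$ converge to a limit $\mu_\infty$ independent of $\mu_0$ if and only if the chain is weakly irreducible and aperiodic. In that case $\mu_\infty$ is the unique invariant probability measure, and (a) holds with every $\nu_j=\mu_\infty$.*

*Proof.* (a) For Lipschitz $h$ and $0\le j<d$, Proposition 2.16 gives
$$\Big|\int h\,d\mu_{dt+j}-\int\Pi P^jh\,d\mu_0\Big|\le C\beta^t\|h\|_{\rm Lip}.$$
As $\Delta$ is compact, $\mu_{dt+j}$ converges weakly to a probability measure $\nu_j$. The bound on $\mathcal W$ follows after increasing $\beta$. Entropy is $\frac12$-Hölder on $\Delta$, so a further increase gives the second bound. Lemma 2.17 gives $F(\nu_j)=\nu_{j+1}$.

(b) The average of the $\nu_j$ is invariant. Every invariant measure $\nu$ satisfies $\int h\,d\nu=\int\Pi h\,d\nu$ for Lipschitz $h$. It is therefore determined by its values on the finite dimensional range of $\Pi$. Distinct ergodic measures are mutually singular, hence linearly independent, so there are finitely many.

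(c) Suppose first that there is a common limit $\mu_\infty$. It is invariant by (a). Let $R$ be the set of points of its support from which the chain cannot leave that support. Then $R$ is closed under transitions, and $\mu_\infty(R)=1$ by invariance. If an open set $U$ meets $R$, then $\liminf_t\mu_t(U)\ge\mu_\infty(U)>0$ for every $\mu_0$. So Definition 2.5 holds.

Conversely, let $R$ be as in Definition 2.5. All the limits $\nu_j$ are $F^d$-invariant, so it suffices to prove that $F^d$ has only one invariant probability measure. We will find a set, accessible from everywhere, whose points can follow the same letters for ever.

Start the chain in $R$, and let $a_1,a_2,\dots$ be the emitted letters. Since $\sum_t\tau_t<\infty$, almost surely for each $t_1$ only finitely many of the words $a_{t_1+1}\cdots a_t$ are touched by some $f_l$. By considering the lower limit of the ranks of the letters, we can almost surely find $1\le t_1<t_2$ such that:

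- $a_{t_2}$ has the least rank among $a_{t_1},\dots,a_{t_2}$;
- no word $a_{t_1+1}\cdots a_t$ with $t\ge t_2$ is touched by any $f_l$.

There are countably many choices of $t_1$, $t_2$ and $a_1,\dots,a_{t_2}$, so one choice has positive probability. Fix it, and put
$$a=a_{t_1},\quad b=a_{t_2},\quad u=a_{t_1+1}\cdots a_{t_2},\quad x=Z_{t_1},\quad x'=r_u(x)\in R.$$
Let $\mathcal G$ be the set of infinite sequences which can be emitted from $x'$ and have the following property: for every initial segment $v$, including the empty one, no $f_l$ touches $uv$. By construction, $\mathbb P_{x'}(\mathcal G)>0$.

By regularity, $D_aT_u$ has rank $|J_b|$. So $T_u$ maps $\mathbb R^{J_a}$ onto $\mathbb R^{J_b}$, and this map is open. Since $x$ has support exactly $J_a$, the set $r_u(\Delta)$ contains a neighbourhood of $x'$ in the face of $\Delta$ spanned by $J_b$. By Lemma 2.6(c), any value of $Z_t$ with $t\ge1$ which is close enough to $x'$ lies in that face. Definition 2.5 therefore implies that, from any starting point,
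$$\mathbb P(Z_t\in r_u(\Delta))>0\quad\text{for all large }t.\tag{12}$$

Along a sequence in $\mathcal G$, the policy makes the same choices from every point of $r_u(\Delta)$. Apply Lemma 2.6(a) to initial segments and let their length tend to infinity. This gives
$$\mathbb P_y(E\cap\mathcal G)\ge\kappa\,\mathbb P_{y'}(E\cap\mathcal G)\tag{13}$$
for all $y,y'\in r_u(\Delta)$ and all measurable sets $E$ of letter sequences.

Suppose $F^d$ has more than one invariant probability measure. Then it has two distinct ergodic ones, $\nu$ and $\nu'$. Choose a Lipschitz $h$ with $\int h\,d\nu\ne\int h\,d\nu'$. By the ergodic theorem, there is a starting point from which the averages of $h(Z_{dt})$ tend almost surely to $\int h\,d\nu$.

Every point reached from it with positive probability at a time divisible by $d$ has the same property. By (12), one such point $y$ lies in $r_u(\Delta)$. Similarly we obtain $y'\in r_u(\Delta)$ for $\nu'$.

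By (13) and $\mathbb P_{x'}(\mathcal G)>0$, some sequence in $\mathcal G$ gives the limiting average $\int h\,d\nu$ from $y$ and the limiting average $\int h\,d\nu'$ from $y'$. But along this sequence the distance between the two trajectories tends to zero, by Lemma 2.6(b). This is a contradiction. ∎

### 2.4 Special Cases

**Example 2.19.** With two states, the semialgebraic policies are those with finitely many thresholds. They include the greedy policy of [16], which minimises the expected entropy after one step, with ties broken in a fixed order. Indeed, for positive $T$ each function $\sum_y\alpha_{(i,y)}(z)H(r_{(i,y)}(z))$ is analytic on a neighbourhood of $[0,1]$. Two such functions are either identical or agree at finitely many points of $[0,1]$. So Theorem 2.18 applies to the greedy policy for arbitrary informative sensors and almost every $T$, although that policy depends on $T$.

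Zhao's theorem allows every positive matrix and every policy, so Theorem 2.18 does not formally contain it. The next three examples show that the differences are forced once anchors are removed. In each, sensors 0 and 1 report a bit with error probabilities $1/3$ and $1/4$ respectively.

**Example 2.20 (Periods and multiple limits occur).** Take two states, identify $\Delta$ with $[0,1]$, and let $T$ lie in a small neighbourhood $\mathcal U$ of the matrix with all entries $1/2$. Then $|Z_t-\frac12|$ is close to $1/6$ after sensor 0, and close to $1/4$ after sensor 1.

The policy which uses sensor 1 exactly when $|z-\frac12|<5/24$ alternates between the sensors for ever. The opposite policy never changes sensor, and has at least two invariant measures. Both behaviours occur throughout $\mathcal U$.

**Example 2.21 (Borel policies can fail).** Keep the same models, with $\det T\neq0$. If $r_w=r_{w'}$, then $T_w$ and $T_{w'}$ are proportional, so
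$$\det T_w\,(\operatorname{tr}T_{w'})^2=\det T_{w'}\,(\operatorname{tr}T_w)^2.$$
As polynomials in $T$, the two sides vanish to orders $|w|$ and $|w'|$ on the line $\det T=0$. So for almost every $T\in\mathcal U$, words of different lengths give different Möbius maps.

For such $T$ and all but countably many $z$, the finite sets $\{r_w(z):|w|=t\}$ are pairwise disjoint. Starting from $z$, a Borel policy can therefore read off the time and follow any prescribed schedule of sensors. Alternate the sensors in blocks of rapidly growing length. Then even the Cesàro averages of $\mathbb E\,H(Z_t)$ diverge.

**Example 2.22 (Exceptional matrices exist).** Let the hidden state consist of a fair bit, drawn afresh at each step and read by the two sensors, and an independent unobserved chain on $\mathbb Z/3$. Give the latter a positive circulant transition matrix with eigenvalues $1$ and $\rho e^{\pm i\vartheta}$, where $0<\rho<1/2$ and $\vartheta/\pi$ is irrational. Start it at 0.

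The posterior probability that it is at 0 at time $t$ is $\frac13+\frac23\rho^t\cos t\vartheta$. Use sensor 0 exactly when this exceeds $1/3$. The full transition matrix is positive, and the policy is given by one linear inequality. Yet $H(Z_{t+1})$ approaches one of two different values according to the sign of $\cos t\vartheta$. It converges along no arithmetic progression.

Our last example concerns anchored models. It hides a permutation from the observer, in the style of the counterexample in [7].

**Example 2.23 (Conjecture 2.25 of [16] is false).** Let $S=\mathbb Z/3\times\{1,2,3\}$, and let $\sigma=(1\,2)$ and $\sigma'=(2\,3)$. From $(b,x)$, move to $(b+1,\sigma x)$ or $(b-1,\sigma'x)$ with equal probability.

Three moves of one type preserve $b$ and apply $\sigma$ or $\sigma'$, so the chain is irreducible. The state $(b,3)$ can return to itself in three steps and in four, so the chain is aperiodic.

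For $i\in\mathbb Z/3$, let sensor $i$ report $b$, and also report $x$ if $b=i$. This model is anchored. Every sensor takes Dirac masses to Dirac masses. So the orbit set of [16] consists of the nine Dirac masses, and the information chain restricted to it is the underlying chain. All hypotheses of [16, Theorem 2.24] thus hold, with ergodicity in place of positivity.

Let $g(z)$ be a most probable value of $b$, and start from a prior with $b$ known and three distinct masses on $x$. Since $b$ always changes, $x$ is never reported. The three masses in $Z_t$ are the original ones, rearranged by a permutation of sign $(-1)^t$. Hence $\mu_t$ alternates between two disjoint finite supports, and does not converge.

## 3 Conclusion and Future Work

Perfect observations are not needed for convergence of the information state. For almost every underlying chain, informative sensors give geometric convergence up to a period under all semialgebraic policies at once. In particular, the long-run average expected entropy exists for each of these policies.

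Three questions are left open here.

- Does Theorem 2.18 hold for piecewise analytic policies? This would cover the greedy entropy policy with three or more states.
- Can regularity be replaced by an explicit condition that can be checked for a given matrix?
- How do the period and the rate depend on the policy? Our proof gives no effective bound on either.

The conjecture of [16] that threshold policies minimise the limiting entropy is a separate question, which we have not addressed.
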